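# Learning Partial Lexicographic Preference Trees of Any Size from Noisy Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

We study passive learning of partial lexicographic preference trees (PLP-trees) from unreliable comparisons. The two outcomes in each example are drawn independently from an arbitrary unknown distribution. The probability of a wrong answer is bounded away from 1/2 but may otherwise depend on the pair in any way. We show that a PLP-tree whose error is within $\varepsilon$ of the optimum can be learned in polynomial time. Neither the time nor the number of examples depends on the size of the target, which may be exponential, and the dependence of the number of examples on $\varepsilon$ is optimal up to logarithmic factors. The algorithm also tolerates Tsybakov noise. We give lower bounds for weaker assumptions, and determine which of the six classes of PLP-trees can be learned with hypotheses from the same class. Along the way, we prove the conjecture of Liu and Truszczynski that consistent learning of *UI-CP* trees is NP-complete.

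## Introduction

An agent with lexicographic preferences compares two outcomes by the most important issue on which they differ. Lexicographic preference trees (Booth et al. 2010) let the importance of an issue, and its preferred value, depend on the issues already inspected. Later languages allow several issues at a node (Bräuning and Hüllermeier 2012) or let paths omit issues. The latter are the *partial lexicographic preference trees*, or *PLP-trees*, of Liu and Truszczynski (2015).

One learns such a tree in order to predict new comparisons from past ones, some of which are wrong. The known results are discouraging on two counts. First, conditional trees over $p$ binary issues have VC dimension exponential in $p$ (Booth et al. 2010). A tree that fits the data may therefore predict badly, and finding a smallest one is NP-hard. Second, once the data contain errors, finding the tree that fits best is NP-hard in every class (Schmitt and Martignon 2006; Liu and Truszczynski 2015).

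In this paper, we overcome both obstacles when the compared outcomes are drawn independently from one population. Nothing is assumed about that population or about the size of the target tree. Each answer is correct with probability at least $(1+\gamma)/2$, and an adversary may choose this probability separately for every pair. This is *Massart noise* (Massart and Nédélec 2006). Our algorithm returns a PLP-tree with error within $\varepsilon$ of that of the best predictor, in time polynomial in $p$, $1/\varepsilon$ and $1/\gamma$. To our knowledge, no such guarantee was known for conditional lexicographic models.

The closest earlier result is due to Kalai (2007). He learns regression trees with monotone leaf values from a number of examples independent of the size of the tree. When noise is absent or uniform, the average label received by an outcome is a function of this kind. Under Massart noise it need not be, since a worse outcome can win more often than a better one. For halfspaces with Massart noise, error $(1-\gamma)/2+\varepsilon$ is attainable efficiently (Diakonikolas, Gouleakis, and Tzamos 2019). That can be far above the optimum, and approaching the optimum is hard for statistical query algorithms (Chen et al. 2020) and under a cryptographic assumption (Diakonikolas et al. 2022).

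Other related methods use different data or models. Noisy sorting (Braverman and Mossel 2008; Hopkins et al. 2020) compares an item many times, whereas our learner may never see an outcome twice. Fargier et al. (2022) learn trees from chosen outcomes instead of comparisons. Ge, Juba, and Vorobeychik (2024) learn linear utilities from comparisons. Because of their VC dimension, conditional trees are not linear in any fixed set of polynomially many features.

We begin with PLP-trees and the learning model. We then prove the main theorem and the accompanying lower bounds. Next we treat the restricted classes of trees, including the case left open by Liu and Truszczynski. The last section summarizes the results and lists open questions.

## Partial Lexicographic Preference Trees

There are $p$ binary issues, and $\mathcal X=\{0,1\}^p$ is the set of *outcomes*. A *literal* is the set of outcomes with a given value on a given issue. A *subcube* is an intersection of literals. The smallest subcube containing a nonempty set $S$ is denoted by $\mathrm{hull}(S)$.

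A *PLP-tree* $T$ is a binary tree in which each internal node carries an issue and its preferred value, that is, a preferred literal. No issue is repeated along a path. An outcome moves left at a node if it belongs to the preferred literal, and right otherwise. We put $f_T(\alpha,\beta)=1$, and write $\alpha\succ_T\beta$, if the leaf of $\alpha$ is to the left of the leaf of $\beta$. We put $f_T(\alpha,\beta)=-1$ if it is to the right, and $f_T(\alpha,\beta)=0$ if the leaves coincide. The deepest node reached by both outcomes *decides* the pair.

The outcomes reaching a node $t$ form a subcube $C_t$. Let $H_t$ be the set of outcomes whose leaves lie to the left of the subtree of $t$. Both $H_t$ and $H_t\cup C_t$ are *upper sets*: every member is strictly preferred to every non-member.

To illustrate how we use upper sets, consider trips described by the *vehicle* (train or plane) and the *departure* (morning or evening). One hypothesis says that the train trips form an upper set, and another says that the morning trips do. The hypotheses disagree on every comparison of an evening train with a morning flight. If both kinds of trip are common, independent sampling supplies many such comparisons. A majority vote then rejects one hypothesis, and it is unlikely to reject a correct one. If one kind is rare, we can ignore it, and the two sets become nested. We will see that nested hypotheses are few enough to keep them all.

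### Classification of PLP-Trees

We use the classes of Liu and Truszczynski (2015) and read them inclusively.

- *CI-CP* contains all PLP-trees.
- In a *CI-UP* tree, all nodes with the same issue prefer the same value. In a *CI-FP* tree, that value is always 1.
- A *UI-CP* tree is *collapsible*: there is one ordering of the issues of which every path is a subsequence.
- *UI-UP* and *UI-FP* trees are the *CI-UP* and *CI-FP* trees in which all paths test the same sequence of issues.

### Passive Learning

An *example* is a triple $(\alpha,\beta,y)$ with $y\in\{1,0,-1\}$. A tree $T$ *satisfies* it if $f_T(\alpha,\beta)=y$. The problem CONSLEARN asks whether some tree of a given class satisfies all examples in a given set.

**Definition 1.** An *independent source* generates each example by drawing $\alpha$ and $\beta$ independently from a distribution $D$ on $\mathcal X$, and then drawing $y$ from a distribution that depends on $(\alpha,\beta)$. Different examples are independent. We write $\mathrm{err}(T)=\Pr[f_T(\alpha,\beta)\ne y]$.

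For disjoint sets $A$ and $B$, the *vote* of an example for $A$ against $B$ is $y$ if $(\alpha,\beta)\in A\times B$, is $-y$ if $(\alpha,\beta)\in B\times A$, and is 0 otherwise.

**Definition 2.** Let $0<\gamma\le1\le\kappa$. A source *$(\gamma,\kappa)$-supports* $T$ if the expected vote for $A$ against $B$ is at least $\gamma\,(D(A)D(B))^\kappa$ whenever $\alpha\succ_T\beta$ for all $\alpha\in A$ and $\beta\in B$.

This condition places no restriction on the answers for tied pairs. It covers two standard noise models.

- *Massart noise.* For every pair, $y=f_T(\alpha,\beta)$ with probability at least $(1+\gamma)/2$. The source then $(\gamma,1)$-supports $T$. Moreover, $T$ is an optimal predictor, and every tree $T'$ satisfies
$$\mathrm{err}(T')-\mathrm{err}(T)\ge\gamma\Pr[f_{T'}\ne f_T].\tag{1}$$
- *Tsybakov noise* (Tsybakov 2004). The margin $\mathbb E[yf_T(\alpha,\beta)\mid\alpha,\beta]$ is nonnegative. For all $s>0$, the strictly ordered pairs with margin at most $s$ have probability at most $cs^a$, where $c\ge1$ and $a>0$. Taking $s=(D(A)D(B)/(2c))^{1/a}$ gives Definition 2 with $\kappa=1+1/a$ and $\gamma=(2c)^{-1/a}/2$.

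**Definition 3.** Noisy learning (NOISYLEARN): we are given $\varepsilon,\delta,\gamma$ and an independent source with Massart noise for an unknown tree $T$ of a given class. With probability at least $1-\delta$, we must find a tree $T'$ of that class with $\mathrm{err}(T')\le\mathrm{err}(T)+\varepsilon$.

Throughout, $0<\varepsilon,\delta<1$, and $\tilde O$ hides factors polylogarithmic in $p$, $1/\varepsilon$ and $1/\delta$.

## Learning CI-CP PLP-Trees

The goal of this section is the following theorem.

**Theorem 1.** *Fix $\kappa\ge1$. There is an algorithm that, given $\varepsilon,\delta,\gamma$ and an independent source that $(\gamma,\kappa)$-supports a PLP-tree $T$, returns a PLP-tree $T'$ with $O(p^3/\varepsilon)$ nodes such that*
$$\mathrm{err}(T')\le\mathrm{err}(T)+\varepsilon$$
*with probability at least $1-\delta$. It runs in time polynomial in $p$, $1/\varepsilon$, $1/\gamma$ and $\log(1/\delta)$, and uses $\tilde O(\gamma^{-2}p^{16\kappa-7}\varepsilon^{2-4\kappa})$ examples. For Massart noise, this is $\tilde O(p^9/(\gamma\varepsilon)^2)$.*

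We first show that large trees do not overfit. We then compute a short list of subcubes that approximate the important nodes of $T$, and finally assemble a tree from the list.

### The Number of Examples

The next result holds for arbitrary labels. Related size-independent bounds appear in Kalai (2007) and, when all pairs in a sample are labeled, in Coregliano and Malliaris (2024).

**Proposition 2.** *For every independent source, $m=\tilde O(p/\varepsilon^2)$ examples suffice for the following to hold with probability at least $1-\delta$: for every PLP-tree $T$, the fraction of examples not satisfied by $T$ is within $\varepsilon$ of $\mathrm{err}(T)$.*

*Proof.* Attach to each drawn outcome an independent uniform number in $[0,1]$. Given $T$, extend it below its leaves until every path tests every issue. Order $\mathcal X\times[0,1]$ by the extended tree, breaking ties by the number. For each $r\in(0,1)$, take the shortest initial segment of probability $r$ that has the form $(H_t\times[0,1])\cup(C_t\times[0,u])$, with $t$ a leaf of the extended tree. It is determined by $D$, $r$ and the path to $t$. As $T$ varies, it therefore takes at most $(4p)^p$ values.

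Let $J=\lceil\log_2(2/\varepsilon)\rceil$. For $0\le j\le J$, the segments with $r$ a multiple of $2^{-j}$ divide the order into $2^j$ *intervals of level $j$*, each of probability $2^{-j}$. For an interval $I$ of level $j<J$, let $E_I$ be the event that an example has one outcome in each half of $I$ and is not satisfied by $T$. For $I$ of level $J$, let $E_I$ be the event that both outcomes lie in $I$. In both cases, $\Pr[E_I]\le4^{-j}$.

At most one leaf of $T$ meets both halves of an interval. The tree prefers the outcome in the first half unless both outcomes belong to that leaf. Thus $E_I$ is determined by at most three initial segments and one subcube. Over all trees and intervals, there are $\exp(O(p\log(2p)+J))$ such events.

Put $\Lambda=p\log(2p)+J+\log(1/\delta)$. By Bernstein's inequality and a union bound, with probability at least $1-\delta$ the frequency of every event of level $j$ is within $O(2^{-j}\sqrt{\Lambda/m}+\Lambda/m)$ of its probability.

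For a fixed tree, the events $E_I$ are disjoint. The event that $T$ errs contains those of levels below $J$, and it is contained in the union of them all. The events of level $J$ have total probability $2^{-J}$. Summing over the intervals, the deviation for $T$ is at most
$$2^{-J}+O\big(J\sqrt{\Lambda/m}+2^J\Lambda/m\big).$$
This is at most $\varepsilon$ for a suitable $m=O(J^2\Lambda/\varepsilon^2)$. □

Without noise, then, the greedy consistency algorithm of Liu and Truszczynski already learns *CI-CP* trees from $\tilde O(p/\varepsilon^2)$ examples, however large its output. This is essentially optimal, and so is the exponent of $\varepsilon$ in the Massart case of Theorem 1.

**Proposition 3.** *Let $2^{-p/2}\le\varepsilon\le1/16$. A learner with expected error at most $\varepsilon$ on all noise-free independent sources for CI-FP trees needs $\Omega(p/\varepsilon^2)$ examples.*

*Proof.* Let $k$ be the largest integer with $2^{-k}>8\varepsilon$, and let $q=p-k\ge\max(2,p/2)$. Under $D$, the first $k$ issues are uniform, and exactly one of the other $q$, chosen uniformly, equals 1. The target first tests the $k$ issues in a fixed order, forming $2^k$ groups. In each group, it tests the remaining issues in an independent random order.

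Call an outcome *seen* if it occurs in an example whose two outcomes are in the same group. With $m\le q4^k/8$ examples, a given outcome is seen with probability at most $2m/(q4^k)\le1/4$. Two distinct outcomes of one group are thus both unseen with probability at least $1/2$. In that case, their two orders are equally likely given the data. Pairs of distinct outcomes from one group have total probability at least $2^{-k}/2$. The expected error is therefore at least $2^{-k}/8>\varepsilon$. □

### Finding the Nodes of the Target

A *branch* is a pair $(H,C)$ obtained from $(\emptyset,\mathcal X)$ by repeated extension. The two *extensions* of $(H,C)$ by a literal $\ell$ are
$$(H,\;C\cap\ell)\qquad\text{and}\qquad(H\cup(C\cap\ell),\;C\setminus\ell).$$
The set $C$ is always a subcube disjoint from $H$. The *cuts* of the branch are $H$ and $H\cup C$. Each node $t$ of $T$ gives a branch $(H_t,C_t)$, and its children give the extensions by its preferred literal.

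Set
$$J=\lceil\log_2(24/\varepsilon)\rceil,\qquad\theta=\frac{\varepsilon}{12400\,p^4J}.$$
The algorithm draws a multiset $Z$ of $n$ outcomes, with empirical distribution $\hat D$. It maintains a shrinking set $W\subseteq\mathcal X$ of outcomes that it has not chosen to ignore. Cuts and $W$ are stored as Boolean circuits. Sets *agree on $W$*, or are *nested on $W$*, if their intersections with $W$ are equal, or form a chain, respectively.

Two cuts $U$ and $V$ *cross* if both
$$A=(U\setminus V)\cap W\qquad\text{and}\qquad B=(V\setminus U)\cap W$$
have $\hat D$-measure at least $\theta$. In that case, $U$ *loses* to $V$ on a batch of examples if the total vote for $A$ against $B$ is at most 0. Of two crossing cuts, at least one loses. Testing hypotheses on the region where they disagree is a familiar device (Devroye and Lugosi 2001). We use it to limit a search among exponentially many hypotheses.

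The search is shown as Algorithm 1. The sample sizes $n$ and $m_0$ are fixed after Lemma 5.

---

**Algorithm 1:** Procedure *findCubes*

**Input:** an independent source
**Output:** a list $\mathcal Q$ of nonempty subcubes

1. Draw $Z$. Set $W\leftarrow\mathcal X$, $W_0\leftarrow\mathcal X$ and $\mathcal Q\leftarrow\emptyset$.
2. **for** each stage $j=1,\dots,J$ **do**
3. &emsp; $\mathcal B_0\leftarrow\{(\emptyset,\mathcal X)\}$.
4. &emsp; **for** each round $i=1,\dots,p$ **do**
5. &emsp;&emsp; $\mathcal B_i\leftarrow$ all extensions of the branches in $\mathcal B_{i-1}$.
6. &emsp;&emsp; Draw $m_0$ new examples and compare all crossing cuts of $\mathcal B_i$. Then delete every branch with a cut that lost.
7. &emsp;&emsp; Shrink $W$ by Lemma 4, so that the remaining cuts are nested on $W$.
8. &emsp;&emsp; Delete from $\mathcal B_i$ every $(H,C)$ with $\hat D(C\cap W)<2^{-j}$.
9. &emsp;&emsp; While two branches of $\mathcal B_i$ have the same $C\cap W\cap Z$, remove from $W$ the outcomes on which their corresponding cuts differ, and delete one of the two.
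10. &emsp; $W_j\leftarrow W$.
11. &emsp; For each $(H,C)\in\mathcal B_0\cup\dots\cup\mathcal B_p$ with $C\cap W_j\cap Z\ne\emptyset$, add $\mathrm{hull}(C\cap W_j\cap Z)$ to $\mathcal Q$.
12. **return** $\mathcal Q$.

---

**Lemma 4.** *If no two of $r$ cuts cross, they can be made nested on $W$ by removing from $W$ at most $2r$ sets. Each is a difference of two sets among the cuts, $\emptyset$ and $\mathcal X$, and each removal lowers $\hat D(W)$ by less than $\theta$.*

*Proof.* Shrinking $W$ creates no crossings. We insert the cuts one at a time into a chain that initially consists of $\emptyset$ and $\mathcal X$. To insert $U$, let $V$ be the last member of the chain with $\hat D((V\setminus U)\cap W)<\theta$. If $V$ has a successor $V'$, then $\hat D((V'\setminus U)\cap W)\ge\theta$. Since $U$ and $V'$ do not cross, $\hat D((U\setminus V')\cap W)<\theta$. After we remove $V\setminus U$ and $U\setminus V'$, we have $V\subseteq U\subseteq V'$ on $W$. If $V$ has no successor, removing $V\setminus U$ suffices. □

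The next lemma is the reason the search stays polynomial. It is essential that its bound does not involve $\theta$.

**Lemma 5.** *Suppose the cuts of a family of branches are nested on $W$. Then the branches with $\hat D(C\cap W)\ge\mu$ give at most $(p+1)^2/\mu$ distinct sets $C\cap W\cap Z$. If two branches give the same nonempty set, their corresponding cuts agree on $W\cap Z$.*

*Proof.* List the points of $Z$ that lie in $W$, with multiplicity, so that every cut is an initial segment. Each $C\cap W\cap Z$ is then an interval of the list. If it is nonempty, $H\cap W\cap Z$ consists of the points before it. This proves the second claim.

Fix a position $z$ in the list. For each issue $X$, let $R_X$ be the longest interval around $z$ on which $X$ is constant. Suppose $I=C\cap W\cap Z$ contains $z$. Then $I\subseteq R_X$ for every issue $X$ fixed in $C$. Conversely, a point in all these intervals belongs to $C$. So $I$ is their intersection, taken to be the whole list if no issue is fixed.

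Each endpoint of $I$ therefore has at most $p+1$ possible values, and $z$ lies in at most $(p+1)^2$ distinct intervals. There are at most $n$ positions, and each interval being counted contains at least $\mu n$ of them. The first claim follows. □

We now record the consequences, which hold whatever examples are drawn. Each round of stage $j$ starts with at most $K_j=(p+1)^22^j$ branches. It creates at most $4pK_j$ branches and $8pK_j$ cuts. Line 9 removes no point of $Z$ from $W$. Lemma 4 therefore gives
$$\hat D(W_{j-1}\setminus W_j)\le p\cdot16pK_j\theta\le64p^42^j\theta.\tag{2}$$
Also, $|\mathcal Q|\le\sum_j(1+pK_j)=O(p^3/\varepsilon)$. The whole run makes $O(p^4/\varepsilon)$ removals, and each cut has a circuit of size $O(p)$. Hence one circuit of size $O(p^5/\varepsilon)$ computes all successive values of $W$.

Let $L$ be a sufficiently large constant multiple of $p^5/\varepsilon$. There are $\exp(O(L\log L))$ circuits of size at most $L$. By the multiplicative Chernoff bounds, we can choose
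$$n=O\big((L\log L+\log(1/\delta))/\theta\big)=\tilde O(p^9/\varepsilon^2)$$
so that, with probability at least $1-\delta/3$, every set $A$ computed by such a circuit satisfies
$$D(A)\le2\hat D(A)+\theta/2\qquad\text{and}\qquad\hat D(A)\le2D(A)+\theta/2.\tag{3}$$
From now on we assume (3). The run examines at most $M=pJ(8pK_J)^2$ ordered pairs of cuts. We set
$$m_0=\left\lceil7\gamma^{-2}(4/\theta)^{4\kappa-2}\ln(3M/\delta)\right\rceil.$$

**Lemma 6.** *With probability at least $1-\delta/3$, the list $\mathcal Q$ contains $\mathrm{hull}(C_t\cap W_j\cap Z)$ for every stage $j$ and every node $t$ of $T$ with $\hat D(C_t\cap W_j)\ge2^{-j}$.*

*Proof.* Consider an execution of line 6, and condition on everything drawn earlier. Suppose a cut $U$ agrees on $W$ with an upper set of $T$ and crosses a cut $V$. Let $A$ and $B$ be as in the definition of crossing. Every outcome of $A$ is strictly preferred to every outcome of $B$. By (3), $q=D(A)D(B)\ge(\theta/4)^2$.

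The vote of a new example has second moment at most $2q$. Its mean $a$ satisfies $\gamma q^\kappa\le a\le2q$. By Bernstein's inequality, $U$ loses to $V$ with probability at most
$$\exp\left(-\frac{m_0a^2}{4q+4a/3}\right)\le\exp\left(-\frac{m_0\gamma^2q^{2\kappa-1}}7\right)\le\frac\delta{3M}.$$
Thus, with probability at least $1-\delta/3$, no cut that agrees on the current $W$ with an upper set ever loses. Assume this, and fix a stage $j$.

We claim that after round $i$, every node $t$ of depth $i$ with $\hat D(C_t\cap W)\ge2^{-j}$ has a branch in $\mathcal B_i$ that agrees with $(H_t,C_t)$ on $W$. This is clear for $i=0$. For $i>0$, the parent of $t$ met the same condition after the previous round, because $W$ only shrinks. So line 5 creates a branch that agrees with $(H_t,C_t)$ on $W$. It survives line 6 by our assumption, and line 8 by the condition on $t$. If line 9 deletes it, the branch kept in its place agrees with it on the new $W$. This proves the claim.

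Every value of $W$ during the stage contains $W_j$. The claim thus applies to each node in the statement, and line 11 records the required subcube. □

### Assembling the Tree

Call a node $t$ of $T$ *heavy* if $\hat D(C_t\cap W_j)\ge2^{-j}$ for some $j\in\{1,\dots,J\}$. Let $j(t)$ be the least such $j$, and put
$$Q_t=\mathrm{hull}(C_t\cap W_{j(t)}\cap Z)\subseteq C_t.$$
If $s$ is a heavy child of $t$, then $t$ is heavy and $j(t)\le j(s)$, so $Q_s\subseteq Q_t$. A pair of outcomes is *covered* if the node $t$ that decides it is heavy and both outcomes lie in $Q_t$.

The late stages may ignore much more than an $\varepsilon$ fraction of the outcomes. This is affordable because an outcome ignored late matters only in comparisons with its close neighbors in the order.

**Lemma 7.** *A pair drawn from $D\times D$ is uncovered with probability at most $\varepsilon/4$.*

*Proof.* Let $F$ be the union of the sets $(C_t\cap W_{j(t)})\setminus Q_t$ over all heavy nodes. Nodes of equal depth have disjoint subcubes, so there are at most $\sum_j(p+1)2^j=O(p/\varepsilon)$ heavy nodes. Hence (3) applies to $F$. Since $\hat D(F)=0$, a random pair meets $F$ with probability at most $\theta$.

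Consider an uncovered pair that avoids $F$, and let $t$ decide it. Let $i$ be the least index such that one of the two outcomes is outside $W_i$, with $i=J+1$ if there is none. If $t$ were heavy with $j(t)<i$, both outcomes would lie in $Q_t$. Hence
$$\hat D(C_t\cap W_{i-1})\le2^{1-i},$$
which holds trivially for $i=1$.

Let $s$ be the first node on the path to $t$ that satisfies this inequality. Given $i$, either outcome alone determines $s$, as the first such node on its own path. The other outcome lies in $C_s\cap W_{i-1}$. By (3) and $\theta\le2^{-J}$, this set has probability at most $3\cdot2^{1-i}$.

The pairs with $i=J+1$ therefore have probability at most $3\cdot2^{-J}$. For $i\le J$, one outcome lies in $W_{i-1}\setminus W_i$. By (2) and (3), this set has probability at most $129p^42^i\theta$. By independence, the pairs with this value of $i$ have probability at most
$$2\cdot129p^42^i\theta\cdot3\cdot2^{1-i}=1548p^4\theta.$$
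The total is at most $\theta+1548p^4J\theta+3\cdot2^{-J}\le\varepsilon/4$. □

We now apply dynamic programming over subcubes, in the manner of Mehta and Raghavan (2002), restricted to the list $\mathcal Q$.

**Lemma 8.** *Given $\mathcal Q$ and a multiset $\mathcal E$ of examples, we can compute in polynomial time a PLP-tree $T'$ with at most $|\mathcal Q|$ internal nodes and the following property. If the conclusion of Lemma 6 holds, the number of examples satisfied by $T'$ is at least the number of covered examples satisfied by $T$.*

*Proof.* Say that an example is *in* $Q$ if both its outcomes are. Put $\mathrm{val}(\emptyset)=0$, and associate a single leaf with $\emptyset$. Process $\mathcal Q$ in order of increasing dimension. Let $\mathrm{val}(Q)$ be the largest value among the following options.

- *A leaf.* Its value is the number of examples in $Q$ with $y=0$.
- *A split.* Choose a literal $\ell$ whose issue is not fixed in $Q$, and $Q',Q''\in\mathcal Q\cup\{\emptyset\}$ with $Q'\subseteq Q\cap\ell$ and $Q''\subseteq Q\setminus\ell$. The value is $\mathrm{val}(Q')+\mathrm{val}(Q'')$ plus the number of examples whose vote for $Q\cap\ell$ against $Q\setminus\ell$ is 1. The tree has $\ell$ at its root, and the trees of $Q'$ and $Q''$ as its left and right subtrees.

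By induction, the tree of $Q$ tests only issues not fixed in $Q$, repeats none along a path, and satisfies at least $\mathrm{val}(Q)$ examples in $Q$. The subcubes of two of its internal nodes are disjoint or strictly nested, so they are distinct members of $\mathcal Q$. We return the tree of largest value.

It remains to show, for each heavy node $t$, that $\mathrm{val}(Q_t)$ is at least the number of covered examples satisfied by $T$ and decided at or below $t$. We argue upward from the leaves.

- If $t$ is a leaf, use the first option.
- If the issue of $t$ is not fixed in $Q_t$, split on the preferred literal of $t$. Use $Q_s$ for each heavy child $s$, and $\emptyset$ for each other child.
- If the issue of $t$ is fixed in $Q_t$, then $t$ decides no covered pair. All of $C_t\cap W_{j(t)}\cap Z$ passes to one child $s$. Hence $j(s)=j(t)$ and $Q_s=Q_t$, and the other child is not heavy. The bound for $s$ gives the bound for $t$.

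The root is heavy by (2), and its bound proves the lemma. □

*Proof of Theorem 1.* Run Algorithm 1, draw $\tilde O(p/\varepsilon^2)$ new examples $\mathcal E$, and return the tree $T'$ of Lemma 8. Condition (3) and the conclusion of Lemma 6 hold together with probability at least $1-2\delta/3$.

Given these, with probability at least $1-\delta/3$ the sample $\mathcal E$ has two properties. At most an $\varepsilon/2$ fraction of it is uncovered, by Lemma 7 and Hoeffding's inequality. Also, the empirical error $\widehat{\mathrm{err}}$ of every tree is within $\varepsilon/4$ of its error, by Proposition 2. Then
$$\mathrm{err}(T')\le\widehat{\mathrm{err}}(T')+\frac\varepsilon4\le\widehat{\mathrm{err}}(T)+\frac{3\varepsilon}4\le\mathrm{err}(T)+\varepsilon.$$
The number of examples is $n+pJm_0+|\mathcal E|$, which is within the stated bound. Algorithm 1 only evaluates polynomially many circuits of polynomial size on sampled outcomes, and computes hulls of sampled outcomes. The running time is therefore polynomial. □

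Since $D$ is arbitrary, the issues may be any listed Boolean tests on some underlying objects. For issues with finite domains, introduce an indicator for each value. A node that ranks the values becomes a path of indicator tests. Nodes that rank the joint values of a bounded number of issues, as in Bräuning and Hüllermeier (2012), are handled in the same way. Theorem 1 learns these models as PLP-trees over the indicators.

### The Assumptions on the Source

If the two outcomes may be dependent, exponentially many examples are needed even without noise. Indeed, a tree can order the $2^{p-1}$ pairs that differ only on the last issue in every possible way. We now consider the other two assumptions.

A *statistical query* algorithm (Kearns 1998) asks for expectations of $[-1,1]$-valued functions of an example, and receives them up to an additive tolerance $\tau$. Our algorithm also uses labels only through averages of this kind. The proof below adapts the approach of Feldman (2011) and Chen et al. (2020).

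**Theorem 9.** *A statistical query algorithm that attains error at most $\mathrm{err}(T)+1/(32p)$ for UI-FP targets $T$, with probability at least $1/2$, needs $\tau^2p^{\Omega(\log p)}$ queries in each of the following settings. This holds for any form of hypothesis, and even if the distribution of the pairs is known.*

*(a) The two outcomes are independent but have different distributions, and each answer is correct with probability at least $11/16$.*

*(b) The source is independent, and each answer is correct with probability at least $1/2$.*

*Proof.* Let $p$ be large and $k=\lfloor\log_2p\rfloor$. A random $k$-subset of $\{1,\dots,p-1\}$ meets a given one in more than $k/4$ elements with probability at most $2^k(k/(p-1))^{k/4}$. Greedy selection thus gives a family $\mathcal S$ of $p^{\Omega(\log p)}$ such sets with pairwise intersections of size at most $k/4$. For $S\in\mathcal S$ and $x\in\{0,1\}^{p-1}$, put
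$$h_S(x)=2^{-k}\sum_{R\subseteq S,\ |R|>k/4}(-1)^{\sum_{i\in R}x_i}.$$
Under the uniform distribution, these functions are orthogonal and have norm at most 1. Summing over all $R\subseteq S$ would give the indicator of $x_S=0$. The omitted terms total at most $e^{-k/8}\le1/8$ in absolute value.

Let $T_S$ test the issues in $S$ and then issue $p$, and let $\beta_0=(0,\dots,0,1)$. The tree prefers $(x,0)$ to $\beta_0$ exactly when $x_S\ne0$. For (a), draw $x$ uniformly and label the pair $((x,0),\beta_0)$ by $y=\pm1$ with mean $1/2-h_S(x)$. This mean has the correct sign and absolute value in $[3/8,5/8]$.

For (b), let $D$ choose $\beta_0$ or a uniform $(x,0)$ with equal probability. Label mixed pairs as in (a), changing the sign when the order is reversed. Label identical outcomes by 0, and all other pairs by a fair random sign.

In both settings, $T_S$ predicts optimally on every pair. A hypothesis with the required error disagrees with $T_S$ on $((x,0),\beta_0)$ for at most a fraction $4\cdot\frac83\cdot\frac1{32p}\le2^{-k}/3$ of the vectors $x$. Distinct targets disagree on at least a $2^{-k}$ fraction. So a hypothesis succeeds for at most one $S$.

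Let the *reference source* be obtained by replacing $h_S$ with 0. The expectation of a query differs from its reference value by $\langle g,h_S\rangle$, where $|g|\le1$ and $g$ does not depend on $S$. By Bessel's inequality, the reference value is a valid answer for all but $\tau^{-2}$ sets $S$. Let the oracle return it whenever it is valid. For each choice of its random bits, an algorithm making $r$ queries then succeeds for at most $r\tau^{-2}+1$ members of $\mathcal S$. □

## Learning Restricted Classes of PLP-Trees

Theorem 1 applies to targets of every class, but its output is a general PLP-tree. We now require the output to stay in the class of the target.

### The CONSLEARN Problem

Liu and Truszczynski (2015) give polynomial-time algorithms that find a consistent tree, if one exists, for *UI-FP*, *UI-UP*, *CI-FP* and *CI-CP*. Following Booth et al. (2010), they show that the *CI-UP* case is NP-complete, and they conjecture the same for *UI-CP*. We prove the conjecture. For both classes, we need hardness on *complete rankings*: sets of examples that list all comparisons within a strictly ordered set of outcomes.

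**Theorem 10.** *The* CONSLEARN *problem is NP-complete for UI-CP and for CI-UP, even on complete rankings.*

*Proof.* (Membership) In a consistent tree, bypass each node at which all input outcomes that reach it take the same direction. This preserves consistency and both classes. The resulting tree has at most as many leaves as there are input outcomes.

(Hardness) Both reductions rank the outcomes in consecutive *blocks* $1,\dots,r$. Block $j$ has its own issue $Y_j$, which equals 1 exactly on that block. Unspecified values are 0. A tree can order the blocks by testing $Y_1,\dots,Y_r$ along its rightmost path, with preferred value 1. The left subtree at $Y_j$ then handles block $j$.

For *UI-CP*, we reduce from *betweenness*, which is NP-complete (Opatrný 1979). Given triples $(a,b,c)$ of distinct elements, it asks for a linear order that places $b$ between $a$ and $c$ in every triple. We make each element an issue. For disjoint sets $P$ and $N$ of elements, the block $(P,N)$ consists of three outcomes $o_1\succ o_2\succ o_3$. Among the element issues, $o_1$ has value 1 exactly on $P$, $o_2$ exactly on $N$, and $o_3$ nowhere. Each triple contributes the blocks $(\{a,c\},\{b\})$ and $(\{b\},\{a,c\})$. An order solves the instance exactly when, for each block, some member of $P$ precedes some member of $N$.

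($\Rightarrow$) Given such an order, handle each block by testing that member of $P$ and then, in the right subtree, that member of $N$. Both nodes prefer 1. The tree is consistent. It is collapsible with respect to $Y_1,\dots,Y_r$ followed by the given order.

($\Leftarrow$) In a consistent collapsible tree, consider the first node that separates the outcomes of a block. Its issue is in $P\cup N$. An issue in $N$ would place $o_2$ above both other outcomes or below both, so the issue is in $P$. The outcomes $o_2$ and $o_3$ must be separated further down, and only an issue in $N$ can do this. Hence the common ordering of the issues, extended arbitrarily to unused elements, solves the instance.

For *CI-UP*, we reduce from satisfiability, assuming no clause contains complementary literals. Each variable is an issue. Each clause gives a block $o_1\succ o_2$, where $o_1$ makes all its literals true and $o_2$ makes them all false. A node separating the two orders them correctly exactly when its preferred value satisfies the clause. So the preferred values of a consistent tree satisfy the formula. Conversely, a satisfying assignment supplies one suitable node for every block. □

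### The NOISYLEARN Problem

**Theorem 11.** *The* NOISYLEARN *problem is solvable in time polynomial in $p$, $1/\varepsilon$, $1/\gamma$ and $1/\delta$ for UI-FP, UI-UP, CI-FP and CI-CP. Unless NP = RP, it is not so solvable for UI-CP or CI-UP, even without noise.*

*Proof.* Theorem 1 settles *CI-CP*. For the other three positive cases, let $m$ be the sample size of Proposition 2 for accuracy $\varepsilon$ and failure probability $\delta/3$. Apply Theorem 1 with accuracy $\gamma\delta/(3m)$ and failure probability $\delta/3$. By (1), the resulting tree disagrees with $T$ with probability at most $\delta/(3m)$.

Use this tree to label $m$ new pairs. With probability at least $1-\delta/3$, all these labels agree with $T$. The algorithm of Liu and Truszczynski for the class then finds a consistent tree. (Pairs of identical outcomes can be dropped.) By Proposition 2 for the noise-free source, this tree disagrees with $T$ with probability at most $\varepsilon$. Its error is therefore at most $\mathrm{err}(T)+\varepsilon$.

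For the negative cases, take a ranking of $r$ outcomes from the proof of Theorem 10. Simulate the source that draws them uniformly and labels pairs by the ranking. Run the learner, up to its time bound, with $\varepsilon=1/(2r^2)$, $\delta=1/3$ and $\gamma=1$. On a yes-instance, with probability at least $2/3$ it returns a tree that errs on no pair. That tree yields a betweenness order or a satisfying assignment, which we verify before accepting. This places an NP-complete problem in RP. □

## Conclusions and Future Work

We showed that conditional lexicographic preferences of any size can be learned to nearly optimal error in polynomial time, from noisy comparisons of independently drawn outcomes. Figure 1 gives the resulting classification. Unless NP = RP, a class of PLP-trees can be learned from such data, with hypotheses from that class, exactly when its consistency problem is in P.

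| | FP | UP | CP |
|---|---|---|---|
| UI | P / polynomial | P / polynomial | NPC / hard |
| CI | P / polynomial | NPC / hard | P / polynomial |

*Figure 1: Complexity of* CONSLEARN / NOISYLEARN. *The* CONSLEARN *entries other than UI-CP are due to Liu and Truszczynski (2015). "Hard" assumes NP ≠ RP.*

The dependence of our algorithm on $p$ is too large for the bound to be of practical use. By Propositions 2 and 3, about $p/\varepsilon^2$ examples are necessary and sufficient when computation is free. We do not know whether a polynomial-time learner can match this under Massart noise. It would also be useful to identify forms of dependence between the compared outcomes, such as a shared search query, under which efficient learning remains possible.
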